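# How Many Surrogates Does It Take to Beat the Hinge Loss?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learners that train $N$ linear predictors and keep the one with the fewest errors. Each training rule may be arbitrary, provided its output depends continuously on the weights of the examples. Suppose some predictor in $\mathbb{R}^d$ has error rate $\nu$ at margin $1/B$. We show that with fewer than about $d/B$ rules, the hinge loss with a tuned threshold is optimal, including the leading constant. For any fixed $\nu>0$, guaranteeing an error rate of $0.49$ requires $\Omega(d\min\{B^2,d\})$ rules. This is tight up to logarithmic factors, since that many rules already guarantee $\nu+0.01$.

## 1. Introduction

Suppose that some linear predictor has error rate $\nu$ at margin $1/B$. Ben-David, Loker, Srebro & Sridharan (2012) showed that the minimizer of the hinge loss then has misclassification error at most $(B+1)\nu$. They also showed that no convex loss guarantees less than $\frac12\min\{(B+1)\nu,1\}$.

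Their lower bound concerns a learner that commits to one loss. A practitioner usually tries many losses, regularizers, example weightings and initializations, and compares the results by their zero-one error. This comparison is not a convex operation, so it might escape the bound. We ask how many candidates are needed before it does.

To cover all such choices at once, we assume only that each candidate is a continuous function of the weights of the examples. We obtain three results in dimension $d$.

- For $1\ll N\le d/B-1$, the best possible guarantee is $(\frac12+o(1))B\nu$. Thus the constant $\frac12$ in the lower bound of Ben-David et al. is exactly what model selection can achieve.
- For general $N$, the factor multiplying $\nu$ is at least $\min\{B,\,(dB^2/N)^{1/3},\,d/\sqrt N\}$, up to a logarithmic factor.
- At a fixed noise rate there is a threshold at $N=\tilde\Theta(d\min\{B^2,d\})$. Below it, all candidates can be forced to do about as badly as a coin toss. Above it, one of them can always be nearly optimal.

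The hard distributions are random linear combinations of the columns of a matrix, and they do not change when the columns are permuted. A good predictor has to single out a few columns. A theorem of Borsuk–Ulam type gives one matrix for which none of the rules does so. The factor $\min\{B^2,d\}$ comes from allowing the matrix to lose a constant fraction of its rank. This makes the space of matrices far more highly connected, and it still leaves a predictor with small margin error.

### 1.1. More Related Work

Long & Servedio (2011) proved a lower bound of order $B\nu$ for a single convex loss, concurrently with Ben-David et al. Daniely, Linial & Shalev-Shwartz (2014) extended it, up to logarithmic factors, to a single convex loss over a kernel class. These results do not treat selection among several rules, or non-convex rules. On the algorithmic side, Long & Servedio (2011) and Birnbaum & Shalev-Shwartz (2012) reach the factor $O(B/\sqrt{\log B})$ in polynomial time with non-linear predictors. Diakonikolas, Kane & Manurangsi (2019) beat the factor $B$ by selecting from a list of linear predictors, with no continuity requirement.

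Counting the continuous pieces needed to solve a problem goes back to Smale (1987). Equivariant maps on spaces of frames are a classical tool for Knaster's problem. In learning theory, Borsuk–Ulam arguments were used by Chase et al. (2024), and by Blondal et al. (2025), who showed that the list replicability number of *separable* large-margin half-spaces lies between $d/2+1$ and $d$. One continuous rule suffices in the separable case, so their lower bound does not apply to our question.

Our main contribution is the lower bounds. The matching upper bound rests on a covering estimate that is a product of two entropies. Its closest predecessor is Zhang (2026), who proves logarithmic-product bounds for the list replicability of finite sign matrices, following an earlier bound by entropy tilting. We claim no priority for estimates of that shape, and we prove the version we need in full. The proof borrows Gaussian posteriors from Langford & Shawe-Taylor (2002). It also borrows from Cohen et al. (2022) the use of the Johnson–Lindenstrauss lemma to turn entropy into a continuous encoding.

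## 2. Setting

Let $U$ be the unit ball of $\mathbb{R}^d$, and let $\mathcal D$ be a finitely supported distribution on $U\times\{\pm1\}$. The margin of a predictor $\mathbf h=(\mathbf w,w_0)\in\mathbb{R}^{d+1}$ on an example is $y(\langle\mathbf w,\mathbf x\rangle+w_0)$. We write $R_{01}^{\mathcal D}(\mathbf h)$ for the probability that the margin is at most $0$, and $R_m^{\mathcal D}(\mathbf h)$ for the probability that it is less than $1$. For $B\ge1$, let

$$\nu_B(\mathcal D)=\min\{R_m^{\mathcal D}(\mathbf w,w_0):\ \|\mathbf w\|+|w_0|\le B\}.$$

The constraint keeps predictions in $[-B,B]$, as the bound $(B+1)\nu$ requires. The comparators in our lower bounds have $w_0=0$, so those bounds also hold if the bias is unconstrained.

A *rule* $A$ maps distributions to predictors of any norm. It is *continuous* if, for every finite set of examples, its restriction to the distributions on that set is continuous. We assume nothing about how $A$ behaves when the examples move, or about its running time. Define

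$$\mathbf{EG}_N(\nu,B,d)=\inf_{A_1,\dots,A_N\text{ continuous}}\ \ \sup_{\mathcal D:\ \nu_B(\mathcal D)\le\nu}\ \ \min_{j\le N}R_{01}^{\mathcal D}(A_j(\mathcal D)).$$

## 3. Misclassification Error Guarantee of Several Rules

The simplest use of several rules is to tune the threshold of the hinge loss minimizer, as in the rounding step of Kalai et al. (2008).

**Proposition 1.** $\mathbf{EG}_N(\nu,B,d)\le\left(1+\frac1N\right)\frac{(B+1)\nu}{2}$.

*Proof.* The minimizer of the hinge risk plus $\lambda\|\mathbf h\|^2$ is a continuous rule, and its hinge risk is at most $(B+1)\nu+\lambda B^2$. Let $A_j$ add $-1+2j/(N+1)$ to its bias. An example with margin $t$ is misclassified by at most $\frac{N+1}{2}\max\{0,1-t\}$ of these rules. Average over $j$ and let $\lambda\to0$. $\square$

### 3.1. Few rules do not improve on the hinge loss

**Theorem 2.** *If $p$ is a prime with $p\le B$ and $(N+1)p\le d$, then*

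$$\mathbf{EG}_N(\nu,B,d)\ge\min\left\{\frac{p\nu}{2},\frac12\right\}.$$

The largest prime $p\le B$ is $(1-o(1))B$. So if $B,N\to\infty$ with $N\le d/B-1$ and $\nu\le1/B$, then

$$\mathbf{EG}_N(\nu,B,d)=\left(\tfrac12+o(1)\right)B\nu .$$

Some restriction on $N$ is necessary, even for ordinary surrogates. At $\nu=1/B$, where the theorem gives an error close to $\frac12$, a family of $O(d)$ weighted hinge losses has small error.

**Proposition 3.** *For every $\epsilon\in(0,\frac12)$ there is $C(\epsilon)$ such that $\mathbf{EG}_N(\nu,B,d)\le\nu+4\epsilon(1+B\nu)$ whenever $N\ge C(\epsilon)d$.*

*Proof.* We use random directions, in the spirit of Long & Servedio (2011). For a standard normal $G$, choose $\tau$ with $\Pr[G\ge\tau]=\epsilon$, and put $\beta=\Pr[G\ge2\tau/\epsilon]$. By the VC theorem there are $N=O(d/(\epsilon\beta)^2)$ vectors $\mathbf g_j\in\mathbb{R}^{d+1}$ whose empirical distribution is within $\epsilon\beta$ of the standard Gaussian on every intersection of two half-spaces.

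Write $\mathbf z=y(\mathbf x,1)/\sqrt2$. Rule $j$ *discards* an example if $\langle\mathbf g_j,\mathbf z\rangle<-\tau$. It charges $1$ for a discarded example and the hinge loss for any other, and it minimizes the expected charge plus $\lambda\|\mathbf h\|^2$. Its error is at most $\lambda B^2$ plus the expected charge of the comparator $\mathbf h^*$. We may assume $\mathbf h^*\neq0$. Put $\mathbf u=\mathbf h^*/\|\mathbf h^*\|$.

Consider a Gaussian $\mathbf g$ conditioned on $\langle\mathbf g,\mathbf u\rangle\ge2\tau/\epsilon$. It discards a given example with $\langle\mathbf u,\mathbf z\rangle\ge0$ with probability at most $\epsilon$. It keeps a given example with $\langle\mathbf u,\mathbf z\rangle\le-\epsilon$ with probability at most $\epsilon$. For a uniform choice among the $\mathbf g_j$ that satisfy the same condition, both probabilities are at most $2\epsilon/(1-\epsilon)\le4\epsilon$.

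The average charge of $\mathbf h^*$ is therefore at most $4\epsilon$ on an example with margin at least $1$. On any other example it is at most $1+\sqrt2\epsilon B$ if $\langle\mathbf u,\mathbf z\rangle>-\epsilon$, and at most $1+4\epsilon B$ otherwise. Take expectations and let $\lambda\to0$. $\square$

### 3.2. The number of rules needed for a nontrivial guarantee

Our main result is a lower bound for much larger families.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon\in(0,\frac12)$ and $2\le\alpha\le c\epsilon^2\min\{B,d\}$, and suppose that*

$$N\le c\epsilon^2\,\frac d\alpha\left(1+\frac1{\ln\alpha}\min\left\{\frac{B^2}{\alpha^2},\frac d\alpha\right\}\right).$$

*Then $\mathbf{EG}_N(\nu,B,d)\ge(\frac12-\epsilon)\min\{\alpha\nu,1\}$ for every $\nu$.*

Solving for $\alpha$ gives the trade-off stated in the introduction. For constant $\alpha$, the next theorem shows that the bound on $N$ is nearly best possible.

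**Theorem 5.** *For every $\epsilon\in(0,\frac12)$ there are*

$$N=O\!\left(\frac{d\min\{B^2,d\}}{\epsilon^2}\,\log^5\frac{dB}{\epsilon}\right)$$

*continuous rules such that $\min_jR_{01}^{\mathcal D}(A_j(\mathcal D))\le\nu_B(\mathcal D)+\epsilon$ for every $\mathcal D$.*

Taking $\alpha=1/\nu$ in Theorem 4, we obtain the threshold.

**Corollary 6.** *Fix $0<\nu<\beta<\frac12$, and let $\min\{B,d\}$ be sufficiently large. The least $N$ with $\mathbf{EG}_N(\nu,B,d)\le\beta$ is $\Omega(d\min\{B^2,d\})$ and $O(d\min\{B^2,d\}\log^5(dB))$.*

### 3.3. Bounds for Specific Methods

Theorems 2 and 4 apply to any combination of the following methods.

**Example 3.1** (Convex objectives). *Minimize, over a compact convex set, an objective that is strictly convex in $\mathbf h$ and jointly continuous in $\mathbf h$ and the weights. This includes regularized surrogate risks, pairwise ranking losses and average top-$k$ losses. Remark 5.3 removes the need for strict convexity.*

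**Example 3.2** (Non-convex losses). *Run a fixed number of gradient steps on any continuously differentiable loss, from a fixed initialization. Soft outlier removal may be applied between steps. Each initialization counts as one rule.*

**Example 3.3** (Averaging). *Average the predictors that an arbitrary algorithm returns on samples of a fixed size from $\mathcal D$. The result is a polynomial in the weights, even if the algorithm minimizes the zero-one error exactly.*

## 4. List Replicability and the Misclassification Error Guarantee

The lower bounds also constrain a class of randomized learners that work from samples and need not be continuous. Say that a learner has *list size $\ell$ at error $\beta$* if for every $\delta>0$ there is a sample size with the following property. For every $\mathcal D$ with $\nu_B(\mathcal D)\le\nu$, some set of at most $\ell$ linear predictors, each of error at most $\beta$, contains the output with probability at least $1-\delta$.

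**Proposition 7.** *If such a learner exists, then $\mathbf{EG}_\ell(\nu,B,d)\le\beta$.*

*Proof.* Take $\delta=1/(\ell+2)$, and let $\lambda_{\mathbf h}(\mathcal D)=\max\{0,\Pr[\text{output}=\mathbf h]-\delta\}$. These functions are uniformly Lipschitz in total variation, and so are their sorted values $\lambda_{(1)}\ge\lambda_{(2)}\ge\cdots$. Where $\lambda_{(j)}>\lambda_{(j+1)}$, the set of the top $j$ predictors is locally constant. Let $\mathbf h_j$ be its lexicographically first member, and put

$$A_j=(\lambda_{(j)}-\lambda_{(j+1)})\,\frac{\mathbf h_j}{1+\|\mathbf h_j\|},$$

with $A_j=0$ elsewhere. This rule is continuous. If $\nu_B(\mathcal D)\le\nu$, then $\lambda_{(1)}>0=\lambda_{(\ell+1)}$. So for some $j\le\ell$, the predictor $A_j(\mathcal D)$ is a positive multiple of a member of the list. $\square$

Hence at any fixed positive noise rate and any fixed error below $\frac12$, a learner that outputs linear predictors needs list size $\Omega(d\min\{B^2,d\})$, once $B$ and $d$ are large. In the separable case the list replicability number is at most $d$ for every margin (Blondal et al., 2025).

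## 5. Proofs of Theorems 2, 4 and 5

### 5.1. From symmetry to hard distributions

Let $p$ be a prime. The group $\mathbb Z_p$ acts by cyclic shifts on $V=\{\mathbf a\in\mathbb{R}^p:\sum_ia_i=0\}$, and its action on the unit sphere of $V^N$ is free. We use Dold's theorem (see Matoušek, 2003, Section 6.2): *there is no continuous equivariant map from an $r$-connected $\mathbb Z_p$-space to a sphere of dimension at most $r$ with a free orthogonal $\mathbb Z_p$-action.*

Let $E$ be an $n$-dimensional Euclidean space with an orthogonal $\mathbb Z_p$-action, and let $0\le k<n\le d-1$. Let $\mathcal M_k$ be the compact set of linear maps $M:E\to\mathbb{R}^{d-1}$ whose $n-k$ largest singular values equal $1$. A group element $g$ acts on it by $M\mapsto Mg^{-1}$. Throughout this subsection we assume

$$N(p-1)<(k+1)(d-n+k).\tag{1}$$

**Lemma 5.1.** *Every continuous equivariant map $\mathcal M_k\to V^N$ has a zero.*

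*Proof.* Let $b$ be the right side of (1), and let $\mathcal O$ be the open set of linear maps of rank at least $n-k$. The maps of rank exactly $r$ form a manifold of codimension $(n-r)(d-1-r)$, which is at least $b$ when $r\le n-k-1$. By general position, $\mathcal O$ is $(b-2)$-connected.

For $M\in\mathcal O$, let $s>0$ be its $(n-k)$-th largest singular value. Send $M$ to $M\,\chi_s(M^\top M)$, where $\chi_s(t)=\max\{t,s^2\}^{-1/2}$. This replaces each singular value $s_i$ by $\min\{1,s_i/s\}$, and it defines a continuous equivariant map $\mathcal O\to\mathcal M_k$.

A map without zeros would therefore give an equivariant map from $\mathcal O$ to the unit sphere of $V^N$. That sphere has dimension $N(p-1)-1\le b-2$, contradicting Dold's theorem. $\square$

**Lemma 5.2.** *Let $\boldsymbol\xi$ be a finitely supported random vector in the unit ball of $E$ with a $\mathbb Z_p$-invariant law. Let $f:E\to V$ be continuous and equivariant. Suppose that:*

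*(a) for every $M\in\mathcal M_k$, some $\mathbf u$ with $\|\mathbf u\|\le B_0$ satisfies $\Pr[\langle\mathbf u,M\boldsymbol\xi\rangle<1]\le1/\alpha$;*

*(b) whenever $f(\mathbf a)=0$, the variable $\langle\mathbf a,\boldsymbol\xi\rangle$ is within Kolmogorov distance $\epsilon$ of a symmetric random variable.*

*If $B^2>B_0^2+1$, then $\mathbf{EG}_N(\nu,B,d)\ge(\frac12-\epsilon)\min\{\alpha\nu,1\}$.*

*Proof.* Put $q=\min\{\alpha\nu,1\}$, and take small numbers $0<\rho\le\delta$. Let $\boldsymbol\zeta$ be uniform in the unit ball of $\mathbb{R}^{d-1}$. Let $[\,\cdot\,]$ be a Borel map from this ball to a finite subset of it that moves each point by at most $\rho$. Put

$$\mathbf z=[(1-\delta)M\boldsymbol\xi+\delta\boldsymbol\zeta].$$

Define $\mathcal D_M$ as follows, with all choices independent:

- The label $y$ is uniform in $\{\pm1\}$.
- With probability $q$, the point is $\mathbf x=y(\mathbf z,0)$.
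- With probability $1-q$, the point is $\mathbf x=y\mathbf e_d$.

All the $\mathcal D_M$ are supported on one finite set. Their weights are continuous in $M$, because translating a density is continuous in $L^1$. Also $\mathcal D_{Mg^{-1}}=\mathcal D_M$.

We have $\|\mathbf z-M\boldsymbol\xi\|\le3\delta$. So by (a), the predictor with $\mathbf w=(\mathbf u/(1-3\delta B_0),\,1)$ and $w_0=0$ has margin error at most $q/\alpha\le\nu$. Fix $\delta$ small enough that its norm is at most $B$ for every $M$.

Now take any continuous rules $A_1,\dots,A_N$. Let $\mathbf v_j(M)$ consist of the first $d-1$ weights of $A_j(\mathcal D_M)$. This function is continuous and invariant, so the map

$$M\mapsto\big(f(M^\top\mathbf v_j(M))\big)_{j\le N}$$

is continuous and equivariant. By Lemma 5.1 it vanishes at some $M$. We show that every rule has large error on this $\mathcal D_M$.

Fix $j$, write $\mathbf v=\mathbf v_j(M)$, and let $w_0$ be the bias of $A_j(\mathcal D_M)$. On the part of mass $q$, the margin is $\langle\mathbf v,\mathbf z\rangle+yw_0$. If $\mathbf v=0$, this is non-positive with probability at least $\frac12$. Otherwise rescale the predictor so that $\|\mathbf v\|=1$, which preserves the conclusion of (b). The margin is then at most

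$$(1-\delta)\langle M^\top\mathbf v,\boldsymbol\xi\rangle+\delta\langle\mathbf v,\boldsymbol\zeta\rangle+yw_0+\rho .$$

Replace $\langle M^\top\mathbf v,\boldsymbol\xi\rangle$ by the symmetric variable from (b). This changes the probability that the expression is non-positive by at most $\epsilon$. After the replacement, the sum of the first three terms is symmetric and has a density bounded by $C_d/\delta$, where $C_d$ depends only on $d$. Hence every rule has error at least $q(\frac12-\epsilon-C_d\rho/\delta)$. Let $\rho\to0$. $\square$

**Remark 5.3.** The bound also holds for the objectives of Example 3.1 without strict convexity, if each is charged for its worst minimizer, as in Ben-David et al. (2012). Fix $\rho$, add $\lambda\|\mathbf h\|^2$ to each objective, and apply the proof. As $\lambda\to0$, a subsequence of the matrices and minimizers converges. The limits minimize the original objectives, and $R_{01}$ is upper semicontinuous.

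### 5.2. The lower bounds

*Proof of Theorem 2.* Take $E=V$, so that $n=p-1$. Take $k=0$, and let $f$ be the identity. Condition (1) reads $N(p-1)<d-p+1$, which holds.

Let $\boldsymbol\xi$ be uniform on the unit vectors $\boldsymbol\xi_i$ in the directions $\mathbf e_i-\mathbf 1/p$. Their pairwise inner products are $-1/(p-1)$. Every $M\in\mathcal M_0$ is an isometry, so $\mathbf u=-(p-1)M\boldsymbol\xi_1$ satisfies $\langle\mathbf u,M\boldsymbol\xi_i\rangle=1$ for all $i\ne1$. Thus (a) holds with $B_0=p-1$ and $\alpha=p$. Condition (b) holds with $\epsilon=0$. Since $(p-1)^2+1<B^2$, Lemma 5.2 applies. $\square$

For Theorem 4 we take $k$ large, and we must find a good predictor even though $M$ may collapse $k$ directions. The next lemma provides one.

**Lemma 5.4.** *Every subspace of $\mathbb{R}^n$ of codimension $k<\kappa n$ contains a vector $\mathbf e_i-\mathbf b$ with $\|\mathbf b\|_\infty\le\kappa$ and $\|\mathbf b\|^2\le\kappa$.*

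*Proof.* The case $k=0$ is trivial. Otherwise write the subspace as $\ker C^\top$ for an $n\times k$ matrix $C$. We use Lemma 1 of Cohen et al. (2015): *there is a diagonal matrix $W$ with entries in $[0,1]$, at most $k/\kappa$ of them different from $1$, such that the orthogonal projection $\Pi$ onto the column space of $WC$ has $\Pi_{jj}\le\kappa$ for all $j$.*

Choose $i$ with $W_{ii}=1$, and put $\mathbf b=W\Pi\mathbf e_i$. Then

$$C^\top\mathbf b=(WC)^\top\Pi\mathbf e_i=(WC)^\top\mathbf e_i=C^\top\mathbf e_i.$$

Moreover $|b_j|\le\sqrt{\Pi_{ii}\Pi_{jj}}\le\kappa$ and $\|\mathbf b\|^2\le\Pi_{ii}\le\kappa$. $\square$

*Proof of Theorem 4.* Put $\theta=1/(4\alpha)$ and $\kappa=\theta/(10\ln(1/\theta))$. Choose a prime $p$ with $8\le p\theta\epsilon^2\le16$. Let $n$ be the largest multiple of $p$ not exceeding

$$n_0=\min\{d/2,\ \theta B^2/100\}.$$

For small $c$, the assumption on $\alpha$ gives $p\le n_0$, and hence $n\ge n_0/2$. Put $k=\lceil\kappa n\rceil-1$.

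**Condition (1).** We have $p\le64\alpha/\epsilon^2$ and $d-n+k\ge d/2$. Also $k+1\ge(1+\kappa n)/2$, and

$$\kappa n\ge\frac{c'}{\ln\alpha}\min\left\{\frac{B^2}{\alpha^2},\frac d\alpha\right\}$$

for an absolute constant $c'>0$. So the assumption on $N$ implies (1) when $c$ is small.

**The random vector.** Split the coordinates of $E=\mathbb{R}^n$ into $p$ equal blocks, and let $\mathbb Z_p$ shift the blocks cyclically. Let $\boldsymbol\sigma$ have independent coordinates, each equal to $\theta$ with probability $1-\theta$ and to $\theta-1$ with probability $\theta$. They have mean zero and variance $\theta(1-\theta)$.

Let $\Omega$ be the event that at most $2n\theta$ coordinates are negative. Chebyshev's inequality gives $\Pr[\Omega^c]\le1/(n\theta)\le\epsilon^2/8$. On $\Omega$ we have $\|\boldsymbol\sigma\|^2\le3n\theta$. Let $\boldsymbol\xi$ be $\boldsymbol\sigma/\sqrt{3n\theta}$ conditioned on $\Omega$.

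**Condition (a).** Given $M\in\mathcal M_k$, there is a subspace of codimension $k$ on which $M^\top M$ is the identity. Take $\mathbf e_i-\mathbf b$ in this subspace from Lemma 5.4, and put

$$\mathbf u=\frac{2\sqrt{3n\theta}}{\theta}\,M(\mathbf e_i-\mathbf b).$$

Then $\|\mathbf u\|^2\le48n/\theta\le B^2/2$, and

$$\langle\mathbf u,M\boldsymbol\xi\rangle=\frac2\theta\big(\sigma_i-\langle\mathbf b,\boldsymbol\sigma\rangle\big).$$

This is at least $1$ unless $\sigma_i<0$ or $\langle\mathbf b,\boldsymbol\sigma\rangle>\theta/2$. The terms of $\langle\mathbf b,\boldsymbol\sigma\rangle$ are bounded by $\kappa$ and have total variance at most $\kappa\theta$. Before conditioning, Bernstein's inequality therefore gives

$$\Pr[\langle\mathbf b,\boldsymbol\sigma\rangle>\theta/2]\le\exp\left(-\frac{\theta^2/8}{\kappa\theta+\kappa\theta/6}\right)\le\theta .$$

After conditioning on $\Omega$, the failure probability is at most $2\theta/\Pr[\Omega]\le1/\alpha$. So (a) holds with $B_0^2=B^2/2$. For small $c$ we have $B\ge2$, and hence $B_0^2+1<B^2$.

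**Condition (b).** For $\mathbf a\in E$, record the maximum of $|a_i|$ in each of the $p$ blocks, and let $f(\mathbf a)$ be this vector minus its mean. The map $f$ is continuous and equivariant. If $f(\mathbf a)=0$, then every block attains $\|\mathbf a\|_\infty$, so $\|\mathbf a\|^2\ge p\|\mathbf a\|_\infty^2$.

The case $\mathbf a=0$ is trivial. Otherwise apply the Berry–Esseen theorem for independent summands, whose constant is less than $1$. Since $\mathbb E|\sigma_i|^3\le\theta(1-\theta)$, the Kolmogorov distance from $\langle\mathbf a,\boldsymbol\sigma\rangle$ to a centered Gaussian is at most

$$\frac{\theta(1-\theta)\sum_i|a_i|^3}{(\theta(1-\theta)\|\mathbf a\|^2)^{3/2}}\le\frac1{\sqrt{p\theta(1-\theta)}}\le\frac\epsilon2 .$$

Conditioning on $\Omega$ adds at most $\epsilon^2/8$. So (b) holds, and Lemma 5.2 completes the proof. $\square$

### 5.3. The upper bound

We encode distributions continuously by few real numbers, in such a way that nearby codes have similar risks.

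Let $X$ be a finite set with $\ln|X|\le\Lambda$, and let $\Delta$ be the simplex of distributions on $X$. Let $g_v:X\to[0,1]$ be a measurable family of functions, with a prior $\pi$ on the index $v$. Assume $H,\Lambda\ge1$, and define a seminorm on $\mathbb{R}^X$ by

$$\|u\|_*=\sup\big\{|\mathbb E_{v\sim\mu}\langle g_v,u\rangle|:\ \mathrm{KL}(\mu\|\pi)\le H\big\}.$$

**Lemma 5.5.** *For $\epsilon\in(0,\frac12)$ there is a continuous $F:\Delta\to\mathbb{R}^K$, with $K=O(H\Lambda\epsilon^{-2}\log^3(H\Lambda/\epsilon))$, such that $\|F(P)-F(P')\|\le\epsilon$ implies $\|P-P'\|_*\le35\epsilon$.*

*Proof.* Let $L$ be the least positive integer with $2^L\ge2H\Lambda L^2/\epsilon^4$, so that $L=O(\log(H\Lambda/\epsilon))$. Put $a=2HL/\epsilon$ and $b=\Lambda L/\epsilon$.

**Step 1: a smoothing map.** Let $\tilde\pi$ be the law of $\pm g_v$, with a uniform sign and $v\sim\pi$. Put $\Phi(u)=\frac1a\ln\mathbb E_{g\sim\tilde\pi}e^{a\langle g,u\rangle}$. The Donsker–Varadhan inequality gives $\|u\|_*\le\Phi(u)+(H+\ln2)/a$. Define

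$$TP=\arg\min_{Q\in\Delta}\ \Phi(Q-P)+\tfrac1b\,\mathrm{KL}(Q\|\mathrm{uniform}).$$

The minimizer is unique, has full support, and is continuous in $P$. Comparing with $Q=P$ gives $\Phi(TP-P)\le\Lambda/b$. Hence $\|TP-P\|_*\le2\epsilon/L$, and

$$\|T^LP-P\|_*\le2\epsilon.\tag{2}$$

**Step 2: stability.** Let $\hat P$ be the empirical distribution of $s$ independent samples from $P$. We claim that

$$\mathbb E\,\mathrm{KL}(TP\,\|\,T\hat P)\le\frac{ab}{8s}.\tag{3}$$

Write $Q=TP$ and $Q'=T\hat P$. Let $\mu$ and $\mu'$ have densities proportional to $e^{a\langle g,Q-P\rangle}$ and $e^{a\langle g,Q'-\hat P\rangle}$ with respect to $\tilde\pi$, and let $\bar g$ and $\bar g'$ be their means. By first-order optimality, $\ln Q+b\bar g$ and $\ln Q'+b\bar g'$ are constant on $X$. Writing $J$ for the sum of the KL divergences in both directions, we obtain

$$J(Q,Q')=-b\langle\bar g-\bar g',Q-Q'\rangle,\qquad J(\mu,\mu')=a\langle\bar g-\bar g',Q-Q'-P+\hat P\rangle .$$

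Therefore

$$\tfrac1bJ(Q,Q')+\tfrac1aJ(\mu,\mu')=\langle\bar g'-\bar g,P-\hat P\rangle .\tag{4}$$

The measure $\mu$ does not depend on the sample, so $\mathbb E\langle\bar g,P-\hat P\rangle=0$. Donsker–Varadhan gives

$$\langle\bar g',P-\hat P\rangle\le\tfrac1a\mathrm{KL}(\mu'\|\mu)+\tfrac1a\ln\mathbb E_{g\sim\mu}e^{a\langle g,P-\hat P\rangle}.$$

Each $g$ takes values in an interval of length $1$. By Jensen's inequality and Hoeffding's lemma, the last term has expectation at most $a/(8s)$. Substituting into (4) proves (3).

**Step 3: the image of $T^L$ has small entropy.** Put $\psi(P)=\sqrt{T^LP}\in\mathbb{R}^X$. Given $P$, draw independent samples $S_0,\dots,S_{L-1}$, where $S_t$ consists of $2^t$ independent points from $T^tP$. Let $\hat S_t$ be the empirical distribution of $S_t$.

Compare this with a reference process that does not depend on $P$. In it, $S_0$ is uniform, and $S_t$ consists of $2^t$ independent points from $T\hat S_{t-1}$. By the chain rule and (3), the divergence of the first process from the reference is at most

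$$\Lambda+\sum_{t=1}^{L-1}2^t\,\frac{ab}{8\cdot2^{t-1}}\ \le\ \Lambda+\frac{Lab}4=:I .$$

Next, $\|\sqrt Q-\sqrt{Q'}\|^2\le\mathrm{KL}(Q\|Q')$ for all $Q,Q'$. So (3) and the choice of $L$ give

$$\mathbb E\,\Big\|\psi(P)-\sqrt{T\hat S_{L-1}}\Big\|^2\le\frac{\epsilon^2}{4}.$$

Thus the samples determine $\psi(P)$ to within $\epsilon$ with probability at least $\frac34$.

Let $c_1,\dots,c_m$ be a maximal subset of $\psi(\Delta)$ with pairwise distances greater than $2\epsilon$. Choose $i$ uniformly, and draw the samples from a fixed preimage of $c_i$. They identify $i$ with probability at least $\frac34$, and their mutual information with $i$ is at most $I$. Fano's inequality gives $\frac34\ln m\le I+\ln2$.

**Step 4: the encoding.** By the Johnson–Lindenstrauss lemma there is a linear map $\Gamma$ into $\mathbb{R}^K$, with $K=O(I)=O(H\Lambda L^3/\epsilon^2)$, such that

$$\|c_i-c_j\|\le\|\Gamma c_i-\Gamma c_j\|\le2\|c_i-c_j\|.$$

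Let $F(P)$ be the average of the points $\Gamma c_i$ with weights proportional to $\max\{0,3\epsilon-\|\psi(P)-c_i\|\}$. By maximality some weight is positive, so $F$ is well defined and continuous. If $c_i$ has positive weight, then $\|F(P)-\Gamma c_i\|\le12\epsilon$.

Suppose $\|F(P)-F(P')\|\le\epsilon$, and let $c_i$ and $c_j$ have positive weight for $P$ and $P'$ respectively. Then $\|c_i-c_j\|\le25\epsilon$, so $\|\psi(P)-\psi(P')\|\le31\epsilon$. This quantity bounds the total variation distance between $T^LP$ and $T^LP'$, which in turn bounds $\|T^LP-T^LP'\|_*$. Now apply (2) to both $P$ and $P'$. $\square$

*Proof of Theorem 5.* We obtain excess error $72\epsilon$, which suffices after rescaling $\epsilon$. Put $s=\sqrt{2\ln(1/\epsilon)}$ and $r=6sB$.

Let $X$ be a $\frac1{6B}$-net of the unit ball of $\mathbb{R}^{d+1}$ with $\ln|X|\le\Lambda=(d+1)\ln(13B)$. Round $\mathbf z=y(\mathbf x,1)/\sqrt2$ to a nearest point $\bar{\mathbf z}\in X$, breaking ties in a fixed way, and let $P_{\mathcal D}$ be the law of $\bar{\mathbf z}$. Define

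$$g_{\mathbf v}(\bar{\mathbf z})=\mathbf 1\{\langle\mathbf v,\bar{\mathbf z}\rangle\le2s\},\qquad\mathcal L_P(\mathbf h)=\mathbb E_{\mathbf v\sim\mathcal N(\mathbf h,\mathrm{Id})}\langle g_{\mathbf v},P\rangle .$$

If $\|\mathbf h\|\le r$ and $\mathbf h$ misclassifies an example, then $\langle\mathbf h,\bar{\mathbf z}\rangle\le s$. If the comparator $\mathbf h^*$ has margin at least $1$ on an example, then $\langle6s\mathbf h^*,\bar{\mathbf z}\rangle\ge3s$. The Gaussian tail bound now gives

$$R_{01}^{\mathcal D}(\mathbf h)\le\mathcal L_{P_{\mathcal D}}(\mathbf h)+\epsilon\quad\text{for }\|\mathbf h\|\le r,\qquad\min_{\|\mathbf h\|\le r}\mathcal L_{P_{\mathcal D}}(\mathbf h)\le\nu_B(\mathcal D)+\epsilon.\tag{5}$$

Take $\pi=\mathcal N\big(0,(1+\frac{r^2}{d+1})\mathrm{Id}\big)$. For $\|\mathbf h\|\le r$ we have

$$\mathrm{KL}(\mathcal N(\mathbf h,\mathrm{Id})\,\|\,\pi)\le\frac{d+1}2\ln\Big(1+\frac{r^2}{d+1}\Big)=:H=O\big(\min\{B^2,d\}\log(B/\epsilon)\big).$$

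Hence $|\mathcal L_P(\mathbf h)-\mathcal L_{P'}(\mathbf h)|\le\|P-P'\|_*$ for these $\mathbf h$. Let $F$ and $K$ be given by Lemma 5.5. The number of rules will be $K+1$, which has the stated order.

We finish with the standard shifted-grid covering of $\mathbb{R}^K$. Take a cubical grid of side $\epsilon/\sqrt K$. For $j=0,\dots,K$, let grid $j$ be its translate by $j/(K+1)$ of a side in every coordinate. A given coordinate of a point lies on a wall of at most one grid. So every point is interior to a cube of some grid.

For each open cube $C$ that meets $F(\Delta)$, fix $P_C$ with $F(P_C)\in C$, and let $\mathbf h_C$ minimize $\mathcal L_{P_C}$ over $\|\mathbf h\|\le r$. If $F(P_{\mathcal D})$ lies in an open cube $C$ of grid $j$, put

$$A_j(\mathcal D)=\operatorname{dist}\big(F(P_{\mathcal D}),\partial C\big)\,\mathbf h_C .$$

Otherwise put $A_j(\mathcal D)=0$. These rules are continuous, because the $\mathbf h_C$ are bounded.

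For every $\mathcal D$, some rule returns a positive multiple of a predictor $\mathbf h_C$ with $F(P_{\mathcal D})\in C$. The cube has diameter $\epsilon$, so $\|P_{\mathcal D}-P_C\|_*\le35\epsilon$. Thus $\mathbf h_C$ minimizes $\mathcal L_{P_{\mathcal D}}$ to within $70\epsilon$, and (5) bounds its error by $\nu_B(\mathcal D)+72\epsilon$. $\square$

## 6. Discussion

In high dimension, the barrier of $B\nu/2$ found by Ben-David et al. does not depend on convexity, or on the use of a single loss. It holds for the best of about $d/B$ arbitrary continuous rules, and a hinge loss with a tuned threshold attains it. At a fixed noise rate, any nontrivial guarantee costs $\tilde\Theta(d\min\{B^2,d\})$ rules. This number grows with the dimension, although the sample complexity of the problem does not.

The results have three limits. First, the hard distribution depends on the rules, and therefore on any random seeds they contain. For a learner that draws its seed after the distribution is fixed, Corollary 6 only shows that $\log_2(d\min\{B^2,d\})-O(1)$ random bits are necessary. Second, the rules of Theorem 5 are not efficient, and they are not obtained by minimizing an average of per-example losses. Their role is to show that Theorem 4 is nearly tight for continuous rules. Third, we have not determined the whole trade-off. For example, at $\nu=1/B$, the number of rules needed for a small constant error lies between about $d/B$ and $O(d)$, and we do not know where.
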